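# Learning Dynamic Causal Graphs from One Trajectory by Multi-task Estimation across Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a directed acyclic graph (DAG) whose nodes are stationary Gaussian time series and whose edges are linear filters. The graph has $p$ nodes and in-degree at most $d$. Each filter has energy at least $\beta^2$ and effective memory $L$, and the noises have equal variance. Treating frequencies as tasks with one causal order and one support, we give a polynomial-time estimator that recovers the DAG from a single trajectory of length $O(\beta^{-4}\log p)+\widetilde O(dL)$. The first term is necessary up to a constant. The second is necessary up to logarithmic factors whenever $L$ is at most polynomial in $1/\beta$. In particular, when autocovariances decay geometrically, the minimax trajectory length is $\Theta(\beta^{-4}\log p)$. This closes a polynomial gap between the known upper and lower bounds.

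## 1 Introduction

In neuroscience, climate science and power systems, causal effects unfold over time, and the data often consist of one long recording. A natural model is a dynamic DAG, in which each variable is a filtered version of its parents plus temporally correlated noise. How long must the recording be to determine the graph?

Veedu, Deka and Salapaka [2] studied this question for noises with a common spectrum and geometrically decaying autocovariances. Their estimator works at a single frequency. For a fixed condition number, it uses on the order of $d\log(p/d)/\Delta^2$ trajectory segments, where the spectral gap $\Delta$ can be as small as $\beta^2$. Their lower bound has order $\beta^{-2}\log p+d\log(p/d)$. These bounds agree when $\beta$ is constant. However, a bounded condition number forces $d=O(\beta^{-2})$, so $d$ is then constant too. The dependence on edge strength, degree and memory has remained open.

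We address it with an idea that Chen, Sun, Ellington, Xing and Song [1] developed for independent datasets. When Gaussian models share a causal order and a sparse union support, their least-squares scores can be added and their edges selected in groups. A dynamic DAG is such a family, with one model per frequency. This view gives both of our results.

- **Upper bound.** A joint score over all frequencies recovers the DAG in polynomial time from $O(\beta^{-4}\log p)+\widetilde O(dL)$ observations. The noise spectra may differ, provided their integrals agree.
- **Lower bound.** About $dL$ observations are necessary, even when the noise is white and only one orientation is unknown. We construct about $L$ order-consistent tasks, each with fewer than $d$ effective samples, whose pooled data reveal almost nothing about that orientation.

Section 2 describes the model. Section 3 states and discusses the results, Section 4 gives the algorithm, and Section 5 reviews related work. Proofs are in the appendices.

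## 2 Background

A dynamic linear structural equation model (SEM) on a DAG $\mathcal G$ is

$$X_j(t)=\sum_{i\in \mathrm{pa}(j)}\sum_{u\in\mathbb Z}g_{ij}(u)X_i(t-u)+W_j(t),\qquad j\in[p].\tag{1}$$

The $W_j$ are independent, centered, stationary Gaussian processes with autocovariances $r_j$ and spectral densities $\phi_j$. The filters are real, may be two-sided, and have bounded transfer functions $G_{ij}(\omega)=\sum_u g_{ij}(u)e^{-\mathrm iu\omega}$. We observe $X(1),\dots,X(T)$. The spectral density matrix $\Phi$ of $X$ is normalized so that standard white noise has $\Phi=I$.

**Frequencies as tasks.** At each $\omega$, the matrix $\Phi(\omega)$ is the covariance of a static complex SEM with weights $G_{ij}(\omega)$ and noise variances $\phi_j(\omega)$. All these SEMs respect the causal order of $\mathcal G$, and their union support is $\mathcal G$.

**Ancestral sets.** A set $U$ is ancestral if it contains the parents of its members. We call $j\notin U$ *ready* if $\mathrm{pa}(j)\subseteq U$.

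## 3 Joint estimation across frequencies

### 3.1 Assumption

Fix $M\ge2$, and let $p\ge3$, $L\ge1$ and $0<\beta\le1/2$.

**Condition 3.1 (Bounded spectrum).** $M^{-1}I\preceq\Phi(\omega)\preceq MI$ for almost every $\omega$.

**Condition 3.2 (Noise).** For all $j$, $r_j(0)=\sigma^2$ and $\sum_{u\ge1}u\,r_j(u)^2\le M$. The value $\sigma^2$ is unknown.

**Condition 3.3 (Edges).** In-degrees are at most $d$, and $\sum_u g_{ij}(u)^2\ge\beta^2$ on every edge.

**Condition 3.4 (Memory).** For all $j$, $\sum_i\sum_{|u|>L}g_{ij}(u)^2\le\eta\beta^2$. Here $\eta\in(0,1/4]$ is a constant depending only on $M$, fixed in Appendix B.

Since $W_j$ is independent of the parents of $j$, Condition 3.1 gives

$$M^{-1}\le\phi_j(\omega)\le M,\qquad \sum_i|G_{ij}(\omega)|^2\le M^2.\tag{2}$$

We therefore assume $1\le d\le\min\{p-1,M^2/\beta^2\}$.

### 3.2 Group-sparse joint estimator

Let $U$ be ancestral, $j\notin U$ and $S\subseteq U$. Regress node $j$ on $S$ at each frequency, and average the residual variances over frequencies. This joint score equals $\sigma^2$ if $\mathrm{pa}(j)\subseteq S$, and is at least $\sigma^2+\beta^2/M$ otherwise. By Parseval's identity it is the residual variance of a lagged regression in which the lags of one node form a group.

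Take five consecutive segments $I_1,\dots,I_5$ of length $n=\lfloor(T-4L)/5\rfloor$, leaving at least $2L$ observations at each end. For $t\in I_a$ and $|u|\le2L$, set

$$y^a_t=X_j(t)/\sqrt n,\qquad D^a_{t,(i,u)}=X_i(t-u)/\sqrt n .$$

A subscript $S$ or $i$ selects the corresponding groups. Let $\hat b^a(S)=(D_S^a)^+y^a$ be the least-squares fit, and let $P_S^a=I-D_S^a(D_S^a)^+$.

An ordinary residual sum of squares can have bias of order $dL/n$, which may greatly exceed $\beta^2$. We avoid this bias by multiplying quantities fitted on different segments:

$$z_i(S)=\big\langle (D_i^1)^\top P_S^1y^1,\ (D_i^2)^\top P_S^2y^2\big\rangle,\tag{3}$$

$$V_j(S)=\big\langle y^5-D_S^5\hat b^3(S),\ y^5-D_S^5\hat b^4(S)\big\rangle.\tag{4}$$

Algorithm 1 selects groups with (3) and orders nodes with (4).

### 3.3 Main result: graph recovery

Write $\lambda=\log(1/\beta)$.

**Theorem 3.1 (Upper bound).** Assume Conditions 3.1–3.4 and let $\alpha\in(0,1/2)$. There is $C_0=C_0(M)$ such that Algorithm 1 returns $\mathcal G$ with probability at least $1-\alpha$ whenever

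$$T\ge C_0\left[\beta^{-4}\log(p/\alpha)+dL\,\lambda\log(pL/\alpha)\right].\tag{5}$$

**Discussion on (5).** The first term pays for comparing variances to accuracy $\beta^2$. The second pays for fitting filters. The two costs add, so weak edges and long memory do not compound.

**Non-identifiable frequencies.** Condition 3.2 constrains only the total noise power. There need not be any frequency at which all the noise variances agree. An edge may also vanish on most frequencies.

### 3.4 Minimax optimality

Let $T^*$ be the least $T$ for which some estimator recovers $\mathcal G$ with probability at least $0.9$ in every model satisfying Conditions 3.1–3.4.

**Theorem 3.2 (Lower bound).**

(a) $T^*\ge\beta^{-4}\log p$ and $T^*>L$.

(b) For every $A>0$ there is $c=c(A,M)>0$ such that $T^*\ge c\,dL/\lambda^3$ whenever $L\le\beta^{-A}$.

Both parts hold even if the noises are known to be standard white noise.

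Thus, for $L\le\beta^{-A}$,

$$\beta^{-4}\log p+dL/\lambda^{3}\ \lesssim\ T^*\ \lesssim\ \beta^{-4}\log p+dL\,\lambda\log(pL).$$

**Discussion on (b).** Counting parameters does not prove (b), because residual variances can sometimes be estimated from fewer observations than regressors [9]. Our construction places the relevant information in the sign of a cycle of about $\lambda$ hidden directions. When each task has fewer samples than the dimension in which a direction is hidden, the information about that sign decays exponentially in the cycle length.

**Corollary 3.3 (Geometric decay).** Fix $B_0\ge2$ and $\varrho\in(0,1)$. Consider the models with equal noise variances that satisfy Conditions 3.1 and 3.3 and $\|\mathbb E X(u)X(0)^\top\|\le B_0\varrho^{|u|}$. Their minimax trajectory length is $\Theta(\beta^{-4}\log p)$, with constants depending only on $M,B_0,\varrho$. The same holds if we also require equal noise spectra and $|G_{ij}(\omega)|\ge\beta$ on every edge at every frequency.

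## 4 Algorithm

Set $E_r=M^3(1-\frac1{2M^2})^r$, and let $R$ be the first index with $E_R<\beta^2/(2M)$. For $r<R$, put $m_r=\min\{d,\lceil2ME_r/\beta^2\rceil\}$.

**Algorithm 1.** The inputs are the trajectory and $M,d,\beta,L$. Start from $U=\emptyset$ and repeat until $U=[p]$:

1. For each $j\notin U$:
   - Set $S=\emptyset$.
   - For $r=0,\dots,R-1$, add to $S$ the $m_r$ indices in $U\setminus S$ with the largest $z_i(S)$, or all of them if fewer remain.
   - Set $\hat S_j=\{i\in S:\langle\hat b_i^1(S),\hat b_i^2(S)\rangle\ge\beta^2/4\}$ and $V_j=V_j(\hat S_j)$.
2. Add to $U$ all $j$ with $V_j\le\min_{j'\notin U}V_{j'}+\beta^2/(8M)$, and declare $\hat S_j$ their parent sets.

The algorithm solves $O(p^2R)$ least-squares problems, so it runs in polynomial time. In particular, it avoids the search over parent sets used in [2].

## 5 Related work

**Static DAG estimation.** Identifiability under equal variances is due to Peters and Bühlmann [3]. Ordering nodes by residual variance follows [4, 5]. Sample complexity was studied in [6, 7], and the $\beta^{-4}\log p$ obstruction in Theorem 3.2(a) is the static one of [7]. These works assume independent observations.

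**Dynamic networks.** The closest work is [2]. Corollary 3.3 determines the rate in its setting. Theorems 3.1 and 3.2 also cover long filters and unequal noise spectra.

**Multi-task learning.** The shared order, summed score and grouped support come from [1]. The guarantees there need independent tasks and depend on sparsity under every permutation, so they do not apply to (1). Jung [8] earlier treated frequencies as tasks for undirected graphs.

**Techniques.** Score (4) is a form of double cross-fitting [10]. The greedy contraction argument follows [11]. The lower bound uses the standard second-moment calculation for Gaussian mixtures, but applies it to the difference of two mixtures.

## 6 Conclusion and discussion

Pooling frequencies determines the minimax trajectory length up to constants under geometric decay, and up to logarithmic factors for polynomially long memory. We have not determined the logarithmic factors in the memory term, or its dependence on $d$ when $L$ is superpolynomial in $1/\beta$. Theorem 3.2(b) uses two-sided filters. All other results also hold when the filters are restricted to be causal.

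## Appendix A. List of definitions and notations

Unless stated otherwise, $C,c>0$ depend only on $M$ and may change between lines. The following notation is used in Appendix B.

1. $s=\sum_{r<R}m_r$. Since $R\le C\lambda$ and $m_r\le4ME_r/\beta^2$, we have $s\le C\min\{d\lambda,\beta^{-2}\}$.
2. $\Gamma=\mathbb E(D^a)^\top D^a$. Its eigenvalues lie in $[1/M,M]$.
3. $\kappa(x)=\min\{1,(2-|x|)_+\}$.
4. For a fixed node $j$, $b_i(u)=\kappa(u/L)g_{ij}(u)$. Then $\|b\|\le M$, and $\|b_i\|^2\ge3\beta^2/4$ for each parent $i$.
5. $y^a=D^ab+\tau^a+w^a$, where $w^a=(W_j(t)/\sqrt n)_{t\in I_a}$ and $\tau^a$ is the truncation error.
6. $E(S)$ is the minimum of $\Delta^\top\Gamma\Delta$ over vectors $\Delta$ that agree with $b$ outside $S$. The minimizer $\Delta_S$ satisfies $(\Gamma\Delta_S)_S=0$, and

$$E(S)\ge\|\Delta_S\|^2/M\ge\frac{3\beta^2}{4M}\,|\mathrm{pa}(j)\setminus S|.\tag{6}$$

## Appendix B. Details of Theorem 3.1: graph recovery

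### B.1 Proof of Theorem 3.1

We take $\delta=\delta(M)$ sufficiently small, set $\eta=\delta^2/(4M)$, and then take $C_0$ sufficiently large. Constants $C$ do not depend on $\delta$.

**Proof outline.** Lemma B.1 controls the design matrices to constant accuracy. Lemma B.2 lets us treat the five noise segments of one node as independent. Lemmas B.3–B.5 then give correct parent sets and scores accurate to order $\beta^2$.

**Detailed proof.** Let $U_0=\emptyset$, and obtain $U_{l+1}$ from $U_l$ by adding all ready nodes. These sets are deterministic. Fix one of them, $U$, and fix $j\notin U$.

Condition on the entire processes at all non-descendants of $j$, excluding $j$ itself. These include $U\cup\mathrm{pa}(j)$ and are independent of $W_j$. Suppose that (7) below holds for the columns of these nodes and for the truncation errors of $j$. This event is determined by the conditioning.

By Lemmas B.4 and B.5, transferred to the true noise law by Lemma B.2, the following statements fail with conditional probability at most $\alpha/(2p^2)$:

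- If $j$ is ready, then $\hat S_j=\mathrm{pa}(j)$.
- $|V_j-\sigma^2-E(\hat S_j)|\le E(\hat S_j)/2+\beta^2/(16M)$.

Take a union bound over the at most $p^2$ pairs $(U,j)$, and add the failure probability of Lemma B.1. With probability at least $1-\alpha$, the statements hold for all pairs.

A ready node then has $|V_j-\sigma^2|\le\beta^2/(16M)$. By (6), every other node has $V_j\ge\sigma^2+5\beta^2/(16M)$. Step 2 therefore adds exactly the ready nodes, with their true parents. Induction on $l$ completes the proof. ∎

### B.2 Key lemmas

**Lemma B.1 (Design and truncation).** With probability at least $1-\alpha/2$, for all $a$, all $j$ and all $|S|\le s+2d$,

$$\|(D_S^a)^\top D_S^a-\Gamma_{SS}\|\le\delta,\qquad\|\tau^a\|\le\delta\beta.\tag{7}$$

*Proof.* Fix $S$ and a segment $I$. Let $\bar X$ equal $X_S$ on $I$ enlarged by $2L$ at each end, and zero elsewhere. For a unit coefficient vector $f$,

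$$\|D_Sf\|^2=\frac1n\sum_{t\in\mathbb Z}(f*\bar X)(t)^2-\frac1n\sum_{t\notin I}(f*\bar X)(t)^2.\tag{8}$$

The first term is the frequency average of $F^*\hat\Phi F$, where $F(\omega)=\sum_uf(u)e^{\mathrm iu\omega}$ and

$$\hat\Phi(\omega)=\frac1n\sum_{t,t'}\kappa\Big(\frac{t-t'}{4L}\Big)\bar X(t)\bar X(t')^\top e^{-\mathrm i(t-t')\omega}.$$

Its deviation from its mean is thus at most $\sup_\omega\|\hat\Phi-\mathbb E\hat\Phi\|$.

Fix $\omega$ and a unit vector $v\in\mathbb C^S$. The real and imaginary parts of $(v^*\bar X(t)e^{-\mathrm it\omega})_t$ are Gaussian with covariance at most $MI$. The matrix of weights $\kappa$ has operator norm at most $CL$ and squared Frobenius norm at most $CnL$. By Fact D.1, with probability at least $1-Ce^{-x}$,

$$|v^*(\hat\Phi-\mathbb E\hat\Phi)v|\le C\big(\sqrt{Lx/n}+Lx/n\big).$$

The second term of (8) has at most $8L$ nonzero summands, so its mean is at most $8LM/n$. It involves only the two end windows $J$ of $\bar X$, each of length $4L$. By Parseval's identity it is at most

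$$\frac1n\sum_J\sup_\omega\Big\|\sum_{t\in J}X_S(t)e^{-\mathrm it\omega}\Big\|^2 .$$

For fixed $v$ and $\omega$, a Gaussian tail bound gives $|\sum_{t\in J}v^*X_S(t)e^{-\mathrm it\omega}|^2\le CLx$ with probability at least $1-Ce^{-x}$.

The functions of $\omega$ above are trigonometric polynomials of degree $O(L)$, up to a unimodular factor. By Bernstein's inequality, a grid of $CL$ frequencies controls their suprema within a factor of two. A $1/4$-net of size $9^{2|S|}$ similarly controls the supremum over $v$. Take a union bound over the grid, the net and $S$, with $x=C(s+d)\log(pL/\alpha)$. By (5), this proves the first claim.

The sequence $\kappa(u/L)$ consists of the Fourier coefficients of a de la Vallée-Poussin kernel, which has $L^1$ norm at most 3. By (2), the truncation error therefore has spectral density at most $16M^3$. Its variance is at most $M\eta\beta^2$. Fact D.1 gives, for all $a$ and $j$ with the required probability,

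$$\|\tau^a\|^2\le2M\eta\beta^2+C\log(p/\alpha)/n\le\delta^2\beta^2.\qquad∎$$

**Lemma B.2 (Decoupling).** Let $\mathbb P$ be the joint law of $w^1,\dots,w^5$, and let $\mathbb Q$ be the product of their marginal laws. Then $\mathbb P(\mathcal A)\le C\,\mathbb Q(\mathcal A)^c$ for every event $\mathcal A$.

*Proof.* After scaling by $n$, both covariance matrices have spectrum in $[1/M,M]$. At most $u$ pairs of times at distance $u$ cross each of the four segment boundaries. The squared Frobenius distance between the matrices is therefore at most $8\sum_{u\ge1}u\,r_j(u)^2\le8M$.

Their relative eigenvalues $1+\nu_l$ thus lie in $[M^{-2},M^2]$ and satisfy $\sum_l\nu_l^2\le8M^3$. For $\gamma=1/(2M^2)$,

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^{1+\gamma}=\prod_l(1+\nu_l)^{-\gamma/2}(1-\gamma\nu_l)^{-1/2}\le\exp\Big(C\sum_l\nu_l^2\Big),$$

because the linear terms of the logarithms cancel. Hölder's inequality finishes the proof. ∎

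In the remaining lemmas we use the conditioning of Section B.1 and work under $\mathbb Q$. "With high probability" means with failure probability at most $(\alpha/p)^{C_1}$, where $C_1=C_1(M)$ is large enough to absorb Lemma B.2.

For $S\subseteq U$ with $|S|\le s$, write $E=E(S)$ and $q^a=D^a\Delta_S+\tau^a$. Then

$$y^a=D_S^a(b-\Delta_S)_S+q^a+w^a.$$

**Lemma B.3 (Noise-free terms).** For $J\subseteq U$ with $|J|\le d$:

1. $|\|q^a\|^2-E|\le C\delta(E+\beta^2)$;
2. $\|(D_S^a)^+q^a\|\le C\delta\sqrt{E+\beta^2}$;
3. $\|(D_J^a)^\top P_S^aq^a-(\Gamma\Delta_S)_J\|\le C\delta\sqrt{E+\beta^2}$.

*Proof.* Apply (7) to $S\cup J\cup\mathrm{pa}(j)$ and use $\|\Delta_S\|^2\le ME$. This gives the first claim. It also shows that $(D^a)^\top q^a$ and $\Gamma\Delta_S$ differ on $S\cup J$ by at most $C\delta\sqrt{E+\beta^2}$ in norm. Since $(\Gamma\Delta_S)_S=0$ and $(D_S^a)^\top D_S^a\succeq I/(2M)$, the second claim follows. Substituting $P_S^a=I-D_S^a(D_S^a)^+$ gives the third. ∎

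**Lemma B.4 (Support recovery).** If $j$ is ready, then $\hat S_j=\mathrm{pa}(j)$ with high probability.

*Proof.* Put $x=Cs\log(p/\alpha)$. Recall that $s\le C\min\{d\lambda,\beta^{-2}\}$, and note that $2\beta^{-2}\sqrt{Lx}\le\beta^{-4}+Lx$. Condition (5) therefore ensures

$$C\sqrt{x/n}\le\delta\beta,\qquad C(\sqrt{Lx}+x)/n\le\delta\beta^2 .$$

Let $H^a$ be either $(D_i^a)^\top P_S^a$ or the $i$-th block of rows of $(D_S^a)^+$. In both cases it has norm at most $C$ and rank at most $5L$. Let $\mu^a$ be the corresponding noise-free part of the vector in (3), or of $\hat b_i^a(S)$. Fact D.1 and a union bound give, with high probability for all $S$ and $i$ simultaneously,

$$\big|\langle\mu^1+H^1w^1,\mu^2+H^2w^2\rangle-\langle\mu^1,\mu^2\rangle\big|\le\delta\beta(\|\mu^1\|+\|\mu^2\|)+\delta\beta^2.\tag{9}$$

Write $\zeta=\Gamma\Delta_S$, so that $\|\zeta\|^2\le ME$. Sum (9) over $i\in J$ and use Lemma B.3. For $1\le|J|\le d$,

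$$\Big|\sum_{i\in J}z_i(S)-\|\zeta_J\|^2\Big|\le C\delta(E+|J|\beta^2).\tag{10}$$

We show by induction that $E\le E_r$ at the start of round $r$. This holds at $r=0$ because $\|b\|\le M$.

Let $J_0=\mathrm{pa}(j)\setminus S$. If it is empty, then $E=0$ from this round on. Otherwise (6) gives $|J_0|\le m_r$. Moreover,

$$E=\langle(\Delta_S)_{J_0},\zeta_{J_0}\rangle\le\sqrt{ME}\,\|\zeta_{J_0}\|,$$

so $\|\zeta_{J_0}\|^2\ge E/M$.

Let $J$ be the set selected in round $r$. Extend $J_0$ to a subset of $U\setminus S$ of size $|J|$, and apply (10) to both sets. Since $m_r\beta^2\le4ME_r$, we obtain $\|\zeta_J\|^2\ge E/M-C\delta E_r$. The competitor $\Delta_S-\zeta_J/M$ now gives

$$E(S\cup J)\le E-\|\zeta_J\|^2/M\le(1-M^{-2}+C\delta)E_r\le E_{r+1}.$$

After $R$ rounds, (6) forces $\mathrm{pa}(j)\subseteq S$. Hence $\hat b^a(S)=b_S+(D_S^a)^+(\tau^a+w^a)$, and (9) gives

$$|\langle\hat b_i^1,\hat b_i^2\rangle-\|b_i\|^2|\le C\delta(\|b_i\|^2+\beta^2).$$

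The threshold $\beta^2/4$ keeps exactly the parents. ∎

**Lemma B.5 (Score).** For any $j\notin U$, with high probability,

$$|V_j-\sigma^2-E(\hat S_j)|\le C\delta\big(E(\hat S_j)+\beta^2\big).$$

*Proof.* Condition also on $w^1,w^2$, which fixes $S=\hat S_j$. For $a=3,4$, the matrix $N^a=D_S^5(D_S^a)^+$ has norm at most $C$ and rank at most $5Ls$. We have

$$y^5-D_S^5\hat b^a(S)=(q^5-N^aq^a)+w^5-N^aw^a .$$

By Lemma B.3, the inner product of the two bracketed vectors is within $C\delta(E+\beta^2)$ of $E$. Apply Fact D.1 to the other terms, with $x=C\log(p/\alpha)$:

- $|\|w^5\|^2-\sigma^2|\le C(\sqrt{x/n}+x/n)$.
- The terms linear in the noise are at most $C\sqrt{(E+\beta^2)x/n}$ in absolute value.
- Each remaining term is bilinear in two independent noise segments, and is at most $C(\sqrt{Lsx}+x)/n$ in absolute value.

Since $2\beta^{-2}\sqrt{Lsx}\le Ls+\beta^{-4}x$, condition (5) makes each bound at most $\delta(E+\beta^2)$. ∎

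### B.3 Proof of Corollary 3.3

Geometric decay makes $\Phi$ analytic, with bounded derivative, in a strip around the real axis. On a narrower strip, whose width depends only on $M,B_0,\varrho$, we have $\|\Phi(\omega+\mathrm iy)-\Phi(\omega)\|\le1/(2M)$. All principal submatrices have inverses of norm at most $2M$ there.

The vector $\Phi_{j,\mathrm{pa}(j)}\Phi_{\mathrm{pa}(j),\mathrm{pa}(j)}^{-1}$ of transfer functions and the Schur complement $\phi_j$ are therefore bounded and analytic in this strip. Their Fourier coefficients decay geometrically, uniformly in the dimension. After enlarging $M$, Conditions 3.2 and 3.4 hold with $L=O(\lambda)$. Since $d=O(\beta^{-2})$, the first term of (5) dominates.

The matching lower bound comes from the static models in Section C.1, which belong to both classes in the corollary. ∎

## Appendix C. Proof of Theorem 3.2: lower bound

### C.1 Proof of part (a)

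Take $\lfloor p/2\rfloor$ disjoint pairs, each joined by an instantaneous edge of weight $\beta$ with an independent uniform orientation. The two covariance matrices of a pair are

$$\begin{pmatrix}1&\beta\\ \beta&1+\beta^2\end{pmatrix},\qquad\begin{pmatrix}1+\beta^2&\beta\\ \beta&1\end{pmatrix}.$$

Their spectra lie in $[1/2,2]$, and their Kullback–Leibler divergence is $\beta^4/2$. By Fact D.3 and independence, the Bayes probability of recovering all orientations is at most $(1-\frac14e^{-T\beta^4/2})^{\lfloor p/2\rfloor}$. If this is at least $0.9$, then

$$T\ge2\beta^{-4}\log(2\lfloor p/2\rfloor)\ge\beta^{-4}\log p.$$

Next let $X_3(t)=\beta X_i(t-L)+W_3(t)$ with $i\in\{1,2\}$, and no other edges. For $T\le L$, both choices of $i$ give the same observed law. ∎

### C.2 Proof of part (b)

**Reductions.** Part (a) already gives the claim if $d<\lambda^3$, if $L\le C\lambda^2$, or if $\beta$ exceeds a constant $\beta_0(A,M)$. We exclude these cases. After reducing $d$ by at most a constant factor, we may also assume $d\le c_0\beta^{-2}$ for a small absolute constant $c_0$.

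We construct two priors, indexed by $\theta=\pm1$, whose graphs differ in one orientation.

**Step 1: a static model.** Let $a_0>0$ be a small absolute constant. Let $k$ be the largest odd integer with $a_0^{k-1}\ge\beta$, so that $k\asymp\lambda$. For $\psi\in[0,1]$, put

$$a=a_0\psi,\qquad v=\sqrt\beta\,\psi,\qquad h=2va^{(k-1)/2}.$$

At $\psi=1$ we have $2\beta\le h\le C\beta$.

Using independent standard Gaussian noises, define $z_1=\epsilon_1$ and $z_l=\epsilon_l-a\epsilon_{l-1}$ for $2\le l\le k$. With $N$ the lower shift matrix, the precision matrix of $z$ is $P=(I-aN)^{-\top}(I-aN)^{-1}$. In particular, $P_{1k}=a^{k-1}$. Define

$$y_1=v(e_1+\theta e_k)^\top Pz+\xi_1,\qquad y_2=v(e_1-\theta e_k)^\top Pz+\xi_2,$$

where

$$(\xi_1,\xi_2)=\begin{cases}(\epsilon',\ h\epsilon'+\epsilon''),&\theta=1,\\ (h\epsilon''+\epsilon',\ \epsilon''),&\theta=-1.\end{cases}$$

This is an SEM $x=Q_\theta(\psi)x+\epsilon$ with unit noise variances. Its order begins with $z_1,\dots,z_k$. It has the edge $y_1\to y_2$ if $\theta=1$ and $y_2\to y_1$ otherwise, in both cases with weight $h$.

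The matrix $Q_\theta$ is a polynomial in $\psi$ of degree at most $3k$, with $Q_\theta(0)=0$. For small $a_0$ and $\beta$, geometric series bound the sum of the operator norms of its coefficients by $1/10$.

Since $h^2=4v^2P_{1k}$, both values of $\theta$ give

$$\operatorname{Var}y_1=\operatorname{Var}y_2=1+v^2(P_{11}+P_{kk})+h^2/2,$$

$$\operatorname{Cov}(y_1,y_2)=v^2(P_{11}-P_{kk})+h .$$

Write the covariance of $(z,y)$ as $I+\Lambda_\theta(\psi)$. Then:

- **(P1)** $\|\Lambda_\theta\|\le1/2$. Its $zz$ block is tridiagonal, and its $yy$ entries are $O(\beta)$. Its $zy$ entries are $O(\sqrt\beta)$ and vanish except at $z_1$ and $z_k$.
- **(P2)** Changing $\theta$ only changes the signs of the entries between $z_k$ and $(y_1,y_2)$.

**Step 2: one task per frequency band.** Replace each $z_l$ by a layer of $m=\lfloor(d-1)/k\rfloor$ nodes. Given unit vectors $u_1,\dots,u_k\in\mathbb R^m$, let

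$$O=\operatorname{diag}(u_1,\dots,u_k,1,1):\mathbb R^{k+2}\to\mathbb R^{km+2}.$$

The SEM with matrix $OQ_\theta O^\top$ respects the order of the layers and has covariance $I+O\Lambda_\theta O^\top$.

Split $[0,\pi]$ into $K=\lfloor cL/\lambda^2\rfloor\ge1$ equal bands. In each band, draw the $u_l$ independently and uniformly from the sphere.

Let $r=\lceil C\lambda\rceil$. Convolve the indicator of $[5/16,11/16]$ with $r$ centered uniform densities of width $1/(8r)$. The resulting bump $\psi$ vanishes outside $[1/4,3/4]$ and equals 1 on $[3/8,5/8]$. It satisfies $\|\psi^{(i)}\|_\infty\le(16r)^i$ for $i\le r$. Rescale it to each band, set $\widetilde H(\omega)=OQ_\theta(\psi(\omega))O^\top$, and extend evenly in $\omega$. Let $\widetilde X$ be the dynamic SEM with this transfer matrix and standard white noise.

Some edges of $\widetilde X$ are too weak for Condition 3.3. To correct this, fix an order on the layer nodes that respects the layers. Let $B$ have entries $\pm2\beta$ on every forward pair of layer nodes and on every pair from a layer node to $y_1$ or $y_2$, and zeros elsewhere. By Fact D.2, the signs can be fixed so that $\|B\|\le C\beta\sqrt d\le1/10$.

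Set $X=(I-B)^{-1}\widetilde X$, and add isolated nodes to reach dimension $p$. The transfer matrix $H=G^\top$ of $X$ satisfies

$$I-H=(I-\widetilde H)(I-B).$$

Observing $X$ is equivalent to observing $\widetilde X$.

**Step 3: the models belong to the class.** The singular values of $I-H$ lie in $[0.81,1.21]$, which gives Condition 3.1. Condition 3.2 is immediate.

The matrix $H$ is strictly triangular, and in-degrees are at most $km+1\le d$. On at least half of the frequencies $H=B$, so every edge of $B$ has energy at least $2\beta^2$. The only other edge joins $y_1$ and $y_2$. Its transfer function is $h$, which is at least $2\beta$ on a quarter of the frequencies. This proves Condition 3.3 and shows that the graph determines $\theta$.

Leibniz's rule gives $\|H^{(r)}\|_\infty\le C(CrkK)^r$. By Parseval's identity,

$$\sum_i\sum_{|u|>L}g_{ij}(u)^2\le C(CrkK/L)^{2r}\le\eta\beta^2,$$

after choosing first the constant in $r$ and then the constant in $K$. This is Condition 3.4.

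**Step 4: reduction to independent tasks.** Let $n=\lfloor c_2m\rfloor$, where $c_2=c_2(A,M)$ is small, and suppose $T\le nK/10$. With independent standard vector Brownian motions $B_1,B_2$,

$$\widetilde X(t)\overset{d}{=}\pi^{-1/2}\int_0^\pi\widetilde\Phi(\omega)^{1/2}\big(\cos(\omega t)\,dB_1+\sin(\omega t)\,dB_2\big)$$

as processes. In each band, take an orthonormal basis $f_1,\dots,f_n$ of the polynomials of degree less than $n$. Call the $2n$ vectors $\int f_l\widetilde\Phi^{1/2}dB_i$ the *data of that task*. Given $\theta$, the $K$ tasks are independent, also after averaging over the prior.

For $1\le t\le T$, replace $\cos(\omega t)$ and $\sin(\omega t)$ in each band by their Taylor polynomials of degree $n-1$ at its center. The uniform error is at most $(e\pi T/(2Kn))^n\le2^{-n}$.

This defines a fixed linear function $X'$ of the task data. For every choice of parameters, $\mathbb E\|X'-\widetilde X\|^2\le CdT4^{-n}$ over the whole observation window. The two covariance matrices thus differ by at most $CdT2^{-n}$ in Frobenius norm, and that of $\widetilde X$ is at least $I/2$. By Fact D.3,

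$$\mathrm{TV}(X',\widetilde X)\le CdT2^{-n}\le1/100.\tag{11}$$

The last inequality holds for small $\beta_0$, because $n\ge c\,c_2\lambda^2$ and $dT\le\beta^{-A-4}$.

**Step 5: one task carries exponentially little information.** Given $\theta$ and $u=(u_l)$, the data of one task are Gaussian with covariance

$$I+(O\otimes I_{2n})\mathbf D_\theta(O\otimes I_{2n})^\top .$$

The $(i,i')$ block of $\mathbf D_\theta$ is the direct sum of two copies of $\big(\int(\Lambda_\theta)_{ii'}f_lf_{l'}\big)_{l,l'}$. Hence $\|\mathbf D_\theta\|\le1/2$, and this block has norm at most $\sup_\psi|(\Lambda_\theta)_{ii'}|$.

Let $\mathcal L_{\theta,u}$ be the likelihood ratio against the standard Gaussian law $\mathbb P_0$, and let $\mathcal L_\theta=\mathbb E_u\mathcal L_{\theta,u}$. For an independent copy $u'$, put $\rho_l=\langle u_l,u_l'\rangle$ and $\mathbf R=\operatorname{diag}(\rho_1,\dots,\rho_k,1,1)\otimes I_{2n}$. Gaussian integration gives

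$$\mathbb E_0[\mathcal L_{\theta,u}\mathcal L_{\theta',u'}]=\det(I-\mathbf D_\theta\mathbf R\mathbf D_{\theta'}\mathbf R)^{-1/2}=:F_{\theta\theta'}(\rho).$$

The series for $\operatorname{tr}\log$ extends $F_{\theta\theta'}$ holomorphically to a neighborhood of the closed unit polydisc. Put $\mathbf E_\theta=\mathbf R^{1/2}\mathbf D_\theta\mathbf R^{1/2}$, for any choice of square roots. The determinant equals $\det(I-\mathbf E_\theta\mathbf E_{\theta'})$, and $\|\mathbf E_\theta\|\le1/2$ on the polydisc. The same series and (P1) give

$$|\log F_{\theta\theta'}(\rho)|\le\|\mathbf E_\theta\|_F\|\mathbf E_{\theta'}\|_F\le Cn\Big(\beta^2+\sum_l|\rho_l|^2\Big).\tag{12}$$

Here the $zy$ entries are bounded using $2\beta|\rho_l|\le\beta^2+|\rho_l|^2$.

Let $F(\rho)$ be the average of $\sum_{\theta,\theta'}\theta\theta'F_{\theta\theta'}$ over all sign changes of the coordinates of $\rho$. The overlaps are independent and symmetric, so

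$$\mathbb E_0(\mathcal L_1-\mathcal L_{-1})^2=\mathbb E F(\rho).$$

We claim that $F$ vanishes whenever some $\rho_l=0$. In that case, the $l$-th block row and column of $\mathbf D_\theta$ do not affect the determinant. Let $\mathbf J$ change the signs of blocks $l+1,\dots,k$. By (P1) and (P2), the matrices $\mathbf D_{-\theta}$ and $\mathbf J\mathbf D_\theta\mathbf J$ agree outside block row and column $l$. Therefore

$$F_{-\theta,\theta'}(\rho)=F_{\theta\theta'}(\rho_1,\dots,\rho_l,-\rho_{l+1},\dots,-\rho_k).$$

Averaging over signs proves the claim.

Since $F$ is also even in each coordinate, $F/\prod_l\rho_l^2$ is holomorphic. Apply the maximum principle to it on the polydisc with radii $\max\{|\rho_l|,n^{-1/2}\}$. By (12) and $n\beta^2\le1$, for real $\rho\in[-1,1]^k$,

$$|F(\rho)|\le\prod_{l=1}^k Cn\rho_l^2\,e^{Cn\rho_l^2}.$$

For small $c_2$, Fact D.2 now yields

$$\mathbb E_0(\mathcal L_1-\mathcal L_{-1})^2\le(Cn/m)^k\le(Cc_2)^k.$$

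**Step 6: collecting the bounds.** The total variation distance between the two laws of all $K$ tasks is at most $K(Cc_2)^{k/2}$. Since $K\le\beta^{-A}$ and $k\ge c\lambda$, a small enough $c_2$ makes this at most $1/100$.

Together with (11), the two mixture laws of the trajectory are within $3/100$ in total variation. Every estimator therefore misorients the edge between $y_1$ and $y_2$ with probability above $0.48$ in some model of the class. Hence $T^*>nK/10\ge c(A,M)\,dL/\lambda^3$. ∎

## Appendix D. Useful results in existing works

The constants in this appendix are absolute.

**Fact D.1 (Gaussian tails and Hanson–Wright [12]).** Let $\xi,\xi'$ be independent centered Gaussian vectors with covariances at most $\nu I$. For fixed $v$ and $H$, and $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:

- $|\langle v,\xi\rangle|\le\|v\|\sqrt{2\nu x}$;
- $\|\xi\|^2\le2\mathbb E\|\xi\|^2+C\nu x$;
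- $|\xi^\top H\xi-\mathbb E\xi^\top H\xi|\le C\nu(\|H\|_F\sqrt x+\|H\|x)$;
- $|\xi^\top H\xi'|\le C\nu\|H\|(\sqrt{x\operatorname{rank}H}+x)$.

**Fact D.2 ([12]).** An $m\times m$ matrix whose entries are zeros or independent uniform signs has expected operator norm at most $C\sqrt m$. The inner product $\rho$ of two independent uniform unit vectors in $\mathbb R^m$ has sub-Gaussian norm at most $C/\sqrt m$. Consequently, $\mathbb E[\rho^2e^{t\rho^2}]\le C/m$ for $0\le t\le cm$.

**Fact D.3 ([13]).** Any test between $\mathbb P$ and $\mathbb Q$ has average error at least $\frac14e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$, and also at least $\frac12(1-\mathrm{TV}(\mathbb P,\mathbb Q))$. Pinsker's inequality and the Gaussian formula for the divergence give $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|_F$ whenever $\Sigma\succeq I/2$.
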